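# THE LAGRANGIAN-PPA CONTRACTION METHOD UNDER INCONSISTENT LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual Lagrangian-PPA contraction method of You, Fu and He chooses its step by maximizing the guaranteed progress toward a saddle point. We study it when the constraints are inconsistent, assuming that $rs>\frac14\|A^TA\|$ and that the problem with least constraint violation has a saddle point. For the relaxation factor $\gamma=1$, the primal predictors converge to a solution of that problem, for all data and starting points, if and only if $rs\ge\frac34\|A^TA\|$. For $\gamma\in[1,2)$ and $rs<\frac{\gamma(4-\gamma)}4\|A^TA\|$, they fail to converge from almost every starting point on every inconsistent system of linear equations with zero objective. In the same range they can tend to infinity on problems with arbitrarily small inconsistency. The constant is sharp for equality constrained convex quadratic programs. A cap on the step restores convergence and the ergodic $O(1/t)$ rate for all $rs>\frac14\|A^TA\|$.

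**Key words:** *convex optimization, contraction methods, infeasibility, least constraint violation, convergence rate*

**Mathematics Subject Classification:** *90C25, 90C30*

## 1 Introduction

Fix a nonzero matrix $A\in\Re^{m\times n}$, a vector $b\in\Re^m$, a nonempty closed convex set $\mathcal X\subset\Re^n$ and a convex function $\theta:\Re^n\to\Re$. Our subject is the problem

$$\min\{\theta(x)\mid Ax=b\ (\text{or }Ax\ge b),\ x\in\mathcal X\},\tag{1.1}$$

which we allow to have no feasible point. This happens, for instance, when $b$ consists of redundant noisy measurements.

Put $(\mathcal K,\Lambda)=(\{0\},\Re^m)$ for equality constraints and $(\mathcal K,\Lambda)=(\Re^m_+,\Re^m_+)$ for inequality constraints. Let $v$ be the element of least norm in the closure of the convex set

$$\mathcal C=\{Ax-b-\kappa\mid x\in\mathcal X,\ \kappa\in\mathcal K\}.$$

It satisfies

$$v^T(q-v)\ge0,\quad\forall\,q\in\mathcal C.\tag{1.2}$$

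Minimizing $\theta$ over the points of $\mathcal X$ with the smallest violation $\operatorname{dist}(Ax-b,\mathcal K)$ is the *least violation problem*

$$\min\{\theta(x)\mid Ax-b-v\in\mathcal K,\ x\in\mathcal X\}.\tag{1.3}$$

Its Lagrangian function is

$$L_v(x,\lambda)=\theta(x)-\lambda^T(Ax-b-v),\qquad u=(x,\lambda)\in\Omega=\mathcal X\times\Lambda.$$

**We assume throughout that the set $\Omega^*$ of saddle points of $L_v$ is nonempty.** This holds whenever $\mathcal X$ is polyhedral and (1.3) has a solution. The optimal value of (1.3) is denoted by $\theta^*$.

For $v=0$, this is the setting of the Lagrangian-PPA based contraction method of You, Fu and He [18]. We ask whether their method, applied to (1.1) without knowledge of $v$, solves (1.3).

Section 2 recalls the method and earlier work, and summarizes the answer. Section 3 derives the basic inequalities and shows that the method always identifies $v$. Section 4 contains the convergence theorems, and Section 5 treats a capped step. The counterexamples of Section 6 show that the constants in Section 4 are sharp.

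## 2 Preliminaries of Lagrangian-PPA and the Motivation

We consider the primal-dual order of [18]. From $u^k=(x^k,\lambda^k)$ and $r,s>0$, it computes the predictor

$$\tilde x^k=\arg\min_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\Big\|x-x^k-\frac1rA^T\lambda^k\Big\|^2\Big\},\qquad\tilde\lambda^k=P_\Lambda\Big[\lambda^k-\frac1s(A\tilde x^k-b)\Big].\tag{2.1}$$

The new iterate is

$$u^{k+1}=u^k-\alpha_kg^k,\qquad g^k=M(u^k-\tilde u^k),\qquad M=\begin{pmatrix}I&\frac1rA^T\\0&I\end{pmatrix}.\tag{2.2}$$

With $H=\operatorname{diag}(rI,sI)$, the step is

$$\alpha_k=\gamma\alpha_k^*,\qquad\alpha_k^*=\frac{(u^k-\tilde u^k)^THg^k}{\|g^k\|_H^2},\qquad\gamma\in[1,2),\tag{2.3}$$

where we set $\alpha_k^*=1$ if $g^k=0$. We call (2.1)–(2.3) L-PPA, and we write

$$\varrho=\frac{rs}{\|A^TA\|},\qquad\varrho_\gamma=\frac{\gamma(4-\gamma)}4\in\Big[\frac34,1\Big).$$

The purpose of [18] was to weaken the condition $\varrho>1$ of the customized PPA [11] to $\varrho\ge\frac12$, and its experiments use $\varrho=0.65$. When $v=0$, the contraction argument needs only $\varrho>\frac14$; see [11, 13]. **We assume $\varrho>\frac14$ throughout.** Steps of the type (2.3) also appear in recent methods [17].

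If (2.3) is replaced by $\alpha_k\equiv1$, one obtains the Chambolle–Pock method [7]. On problems with a saddle point it converges for $\varrho>\frac34$ [10, 14, 3], and it can fail at $\varrho=\frac34$ [3].

For inconsistent problems, much of the theory rests on Pazy's theorem on nonexpansive maps [16]. There are results for ADMM [4], Douglas–Rachford splitting [5, 6] and the augmented Lagrangian method [8, 1]. The Chambolle–Pock method is treated under its classical step size condition in [15, 2, 12], and the model (1.3) is studied in [9]. These results do not cover (2.3). That step depends on the iterate, and the resulting map need not be nonexpansive in any norm (Remark 6.4). We know of no earlier analysis of it for inconsistent constraints.

The substitution $(x,\lambda,A,b)\to(\sqrt r\,x,\sqrt s\,\lambda,A/\sqrt{rs},b/\sqrt s)$ preserves the steps and the least violation problem. **From now on we therefore take $r=s=1$** and put $\ell=\|A\|=\varrho^{-1/2}<2$. Writing $g^k=(p^k,q^k)$, we have

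$$\tilde x^k=x^k-p^k+A^Tq^k,\qquad\tilde\lambda^k=\lambda^k-q^k,\tag{2.4}$$

$$\alpha_k^*=1-\frac{(q^k)^TAp^k}{\|p^k\|^2+\|q^k\|^2}\in\Big[1-\frac\ell2,\,1+\frac\ell2\Big].\tag{2.5}$$

Formula (2.5) shows the difficulty. If $v\ne0$, the denominator stays above $\|v\|^2$, so small oscillations no longer shorten the step. Near a solution of (1.3) the step is close to $\gamma$, whether or not that constant step is stable. Farther away it varies over a whole interval.

We prove the following.

- For $\gamma=1$, the sequence $\{\tilde x^k\}$ converges to a solution of (1.3), for all problems and starting points, exactly when $\varrho\ge\frac34$ (Theorems 4.1 and 6.1).
- For $\gamma\in[1,2)$ and $\varrho<\varrho_\gamma$, it fails to converge from almost every start on every inconsistent system of linear equations with $\theta=0$ and $\mathcal X=\Re^n$. On other problems its averages converge to a wrong point, or it tends to infinity (Section 6).
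- For $\gamma\in[1,2)$ and $\varrho>\varrho_\gamma$, it converges linearly on inconsistent equality constrained convex quadratic programs (Theorem 4.2).
- With a capped step, it converges for all problems and all $\varrho>\frac14$ (Theorem 5.1).

In particular, $\varrho=0.65$ lies in the failing range for every admissible $\gamma$. This does not contradict [18], which concerns consistent problems.

## 3 Predictor under Inconsistent Constraints

The multiplier drifts in the direction $-v$, so we measure distances in a frame that moves with it. The same device is used for the Douglas–Rachford method in [5, 6]. Let

$$\bar v=(0,v),\qquad y^k=q^k-v,\qquad w^k=g^k-\bar v=(p^k,y^k),\qquad\sigma_k=v^Ty^k,$$

$$S_t=\sum_{k<t}\alpha_k,\qquad(\bar x_t,\bar\lambda_t)=\frac1{S_t}\sum_{k<t}\alpha_k\tilde u^k,\qquad\Gamma_k(u)=L_v(\tilde x^k,\lambda)-L_v(x,\tilde\lambda^k).$$

For $u^*=(x^*,\lambda^*)\in\Omega^*$, the saddle point property gives

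$$\Gamma_k(u^*)\ge0,\qquad\Gamma_k(x^*,0)\ge\theta(\tilde x^k)-\theta^*.\tag{3.1}$$

**Lemma 3.1.** *Let $\kappa^k=A\tilde x^k-b-q^k$. Then*

$$\kappa^k\in\mathcal K,\qquad(\kappa^k)^T\tilde\lambda^k=0,\qquad|v^T\kappa^k|\le\sigma_k,\tag{3.2}$$

*and*

$$(\tilde u^k-u)^Tw^k\ge\Gamma_k(u),\quad\forall\,u\in\Omega.\tag{3.3}$$

*Proof.* The vector $\kappa^k$ is the difference between $\tilde\lambda^k$ and the point projected in (2.1). This gives the first two assertions. Both $q^k+\kappa^k$ and $q^k-\kappa^k$ belong to $\mathcal C$, so (1.2) gives the third.

For $u\in\Omega$, the optimality conditions of (2.1) read

$$(\tilde x^k-x)^T(p^k+A^T\tilde\lambda^k)\ge\theta(\tilde x^k)-\theta(x),\qquad(\tilde\lambda^k-\lambda)^T\big(y^k-(A\tilde x^k-b-v)\big)\ge0.$$

Their sum is (3.3), which is a shifted form of [18, Lemma 3.1]. □

For $u\in\Omega$ define

$$z^k(u)=u^k+S_k\bar v-M^{-1}\bar v-u,\qquad\hat z^k(u)=u^k+(S_k+1)\bar v-u.$$

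Each of these changes by $-\alpha_kw^k$ in the $k$-th iteration, and

$$z^k(u)=\tilde u^k-u+S_k\bar v+M^{-1}w^k.\tag{3.4}$$

**Lemma 3.2.** *For any steps $\alpha_k>0$ in* (2.2) *and any $u\in\Omega$,*

$$\|z^k\|^2-\|z^{k+1}\|^2\ge2\alpha_k(\Gamma_k+S_k\sigma_k)+\alpha_k\big[(2-\alpha_k)\|w^k\|^2-2(y^k)^TAp^k\big].\tag{3.5}$$

*For the steps* (2.3), *we also have*

$$\|\hat z^k\|^2-\|\hat z^{k+1}\|^2\ge2\alpha_k\Gamma_k+\Big(\frac2\gamma-1\Big)\alpha_k^2\|w^k\|^2+2\alpha_k(\alpha_k^*-1)\|v\|^2.\tag{3.6}$$

*Proof.* By (3.3) and (3.4),

$$(z^k)^Tw^k\ge\Gamma_k+S_k\sigma_k+\|w^k\|^2-(y^k)^TAp^k.$$

Expanding $\|z^k-\alpha_kw^k\|^2$ gives (3.5). Similarly, (2.4) and (3.3) give

$$(\hat z^k)^Tw^k\ge\Gamma_k+(S_k+2)\sigma_k+\|w^k\|^2-(q^k)^TAp^k.$$

By (2.5),

$$-(q^k)^TAp^k=(\alpha_k^*-1)\big(\|w^k\|^2+2\sigma_k+\|v\|^2\big).$$

Since $\sigma_k\ge0$, we obtain

$$(\hat z^k)^Tw^k\ge\Gamma_k+\alpha_k^*\|w^k\|^2+(\alpha_k^*-1)\|v\|^2,$$

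and (3.6) follows. □

The last term of (3.6) can be negative, so the contraction property is lost. The following properties remain.

**Theorem 3.3.** *Let $\{u^k\}$ be generated by L-PPA, let $u^*\in\Omega^*$, and put $D=\|u^0+\bar v-u^*\|$. For $t\ge1$,*

$$\Big\|\frac{u^0-u^t}{S_t}-\bar v\Big\|\le\frac{2D+\|v\|\sqrt t}{S_t}=O(t^{-1/2}),\qquad\|w^t\|=O(\sqrt t),\tag{3.7}$$

*and*

$$\|v\|^2\sum_{k<t}\alpha_k(\alpha_k-\gamma)\le\frac\gamma2D^2.\tag{3.8}$$

*Moreover,*

$$\operatorname{dist}(A\bar x_t-b,\mathcal K)\to\|v\|,\qquad\limsup_{t\to\infty}\theta(\bar x_t)\le\theta^*+\frac\ell2\|v\|^2.\tag{3.9}$$

*Proof.* Summing (3.6) with $u=u^*$ gives (3.8). Since $2\alpha_k(1-\alpha_k^*)\le\gamma/2<1$, it also gives $\|\hat z^t\|^2\le D^2+t\|v\|^2$. Then (3.7) follows from

$$\hat z^0-\hat z^t=u^0-u^t-S_t\bar v,\qquad\alpha_tw^t=\hat z^t-\hat z^{t+1},\qquad\alpha_t\ge1-\ell/2.$$

Averaging the inclusions $\kappa^k\in\mathcal K$ yields

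$$A\bar x_t-b-\frac{\lambda^0-\lambda^t}{S_t}\in\mathcal K.\tag{3.10}$$

Together with (3.7), this proves the first part of (3.9). For the second part, sum (3.6) with $u=(x^*,0)$ and use (3.1), the bound $1-\alpha_k^*\le\ell/2$ and the convexity of $\theta$. □

The next criterion ends with an argument of the type used in [5].

**Lemma 3.4.** *Suppose that $w^k\to0$ and that $\|z^k(u^*)\|$ converges for every $u^*\in\Omega^*$. Then $\tilde x^k$ converges to a solution of* (1.3).

*Proof.* By (3.4), the sequence $\tilde u^k+S_k\bar v$ is bounded. Hence $\{\tilde x^k\}$ is bounded. Its cluster points are feasible for (1.3), because $\kappa^k\in\mathcal K$ and $q^k\to v$. With $u=(x^*,0)$, inequalities (3.1) and (3.3) give

$$\theta(\tilde x^k)-\theta^*\le(\tilde u^k+S_k\bar v-u)^Tw^k-S_k\sigma_k\le O(\|w^k\|).$$

Thus every cluster point solves (1.3).

Let $x'$ and $x''$ be cluster points. Then $(x',\lambda^*)$ and $(x'',\lambda^*)$ lie in $\Omega^*$. Subtracting the two convergent sequences $\|z^k\|^2$ and using (3.4), we find that $(x'-x'')^T\tilde x^k$ converges. Therefore $(x'-x'')^Tx'=(x'-x'')^Tx''$, and so $x'=x''$. □

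**Remark 3.5.** Under these hypotheses, (2.4) gives $x^k-\tilde x^k\to-A^Tv$. This offset is the reason for stating the results in terms of the predictors.

## 4 Convergence of the Contraction Method

### 4.1 General Problems with the Unrelaxed Step

When $\ell>1$, the bracket in (3.5) can be negative even for $\alpha_k=1$. As in the constant step analyses [10, 14, 3], we compensate by comparing consecutive iterations. The new point is that formula (2.5) absorbs all the terms caused by the variation of the step.

**Theorem 4.1.** *Let $\gamma=1$ and $\varrho\ge\frac34$. For either type of constraints and every starting point, L-PPA satisfies $g^k\to\bar v$, and $\tilde x^k$ converges to a solution of* (1.3).

*Proof.* If $v=0$, then $z^k=\hat z^k$, and the assertion follows from (3.6) and Lemma 3.4. Assume $v\ne0$, fix $u^*\in\Omega^*$, and write $z^k=z^k(u^*)$.

We omit the index $k$ where possible and mark the index $k+1$ by a plus sign. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and set

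$$e=\alpha-1,\qquad\xi=\Pi y,\qquad c=-\Pi Ap,\qquad d=-(I-\Pi)Ap,\qquad W=\|p\|^2+\|\xi\|^2.$$

We have $|e|<1$. Since $\ell^2\le\frac43$,

$$\omega:=\|p\|^2-\tfrac34\|c\|^2-\tfrac34\|d\|^2\ge0,\qquad0\preceq B:=\tfrac43I-AA^T\preceq\tfrac43I.$$

Put $\varepsilon_k=\sqrt{k+1}\,\sigma_k$, and note that $\|y-\xi\|=\sigma/\|v\|$. By (3.7), replacing $y$ by $\xi$ in a quadratic form in $w^k$ with bounded coefficients costs $O(\varepsilon_k)$. For a form in $(w^k,w^{k+1})$ the cost is $O(\varepsilon_k+\varepsilon_{k+1})$. The implied constants do not depend on $k$.

*Step 1: the step formula.* Inequality (3.5) and formula (2.5) give

$$\|z^k\|^2-\|z^{k+1}\|^2\ge2\alpha_kS_k\sigma_k+(1-e^2)W+2(1+e)c^T\xi-O(\varepsilon_k),\tag{4.1}$$

$$e(W+\|v\|^2)-c^T\xi-d^Tv=O(\varepsilon_k).\tag{4.2}$$

Add $3e$ times the left side of (4.2) to the right side of (4.1). The result is

$$\|z^k\|^2-\|z^{k+1}\|^2\ge2\alpha_kS_k\sigma_k+G_k+R_k-O(\varepsilon_k),\tag{4.3}$$

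where

$$G=(1+2e^2)\big(\tfrac34\|c\|^2+\|\xi\|^2\big)+(2-e)c^T\xi,$$

$$R=(1+2e^2)\omega+\tfrac32e^2\|d\|^2+\tfrac34\|d-2ev\|^2\ge0.$$

*Step 2: consecutive predictors.* By (3.2),

$$(\kappa^+-\kappa)^T(\tilde\lambda^+-\tilde\lambda)\le0.$$

From (2.2) and (2.4),

$$\tilde\lambda^+-\tilde\lambda=-\alpha v-(y^++ey),\qquad\kappa^+-\kappa=-A(p^++ep)+(AA^T-I)(y^+-y).$$

Since $|v^T(\kappa^+-\kappa)|\le\sigma+\sigma^+$, we obtain

$$J_k:=(\xi^++e\xi)^T\big[c^++ec+(\tfrac13I-B)(\xi^+-\xi)\big]\ge-O(\varepsilon_k+\varepsilon_{k+1}).\tag{4.4}$$

*Step 3: a sum of squares.* Let

$$\Psi=\tfrac34\|c\|^2+2c^T\xi+\tfrac56\|\xi\|^2,\qquad R'=\tfrac34\big\|c^++\tfrac23\xi^+-\tfrac23e\xi\big\|^2.$$

We claim the identity

$$\begin{aligned}&G-(\xi^++e\xi)^T\big[c^++ec+\tfrac13(\xi^+-\xi)\big]\\&\qquad=\Psi-\Psi^++R'+\tfrac16\|\xi^++\xi+e(\xi-3c)\|^2+\tfrac32e^2\|\xi\|^2.\end{aligned}\tag{4.5}$$

Both sides are quadratic polynomials in $e$. On each side, the coefficients of $1$, $e$ and $e^2$ are respectively

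$$\tfrac34\|c\|^2+\|\xi\|^2+2c^T\xi-(c^+)^T\xi^+-\tfrac13\|\xi^+\|^2+\tfrac13\xi^T\xi^+,$$

$$-c^T\xi-c^T\xi^+-\xi^Tc^+-\tfrac13\xi^T\xi^++\tfrac13\|\xi\|^2,$$

$$\tfrac32\|c\|^2+2\|\xi\|^2-c^T\xi.$$

This proves (4.5).

The part of $G-J$ that involves $B$ is

$$(\xi^++e\xi)^TB(\xi^+-\xi)=\tfrac12\|\xi^+\|_B^2-\tfrac12\|\xi\|_B^2+\tfrac12\|\xi^+-\xi+e\xi\|_B^2-\tfrac12e^2\|\xi\|_B^2.$$

Its last term is at least $-\frac23e^2\|\xi\|^2$, and the last term of (4.5) compensates for it. With $\Phi=\Psi-\frac12\|\xi\|_B^2$, we conclude that

$$G_k\ge J_k+\Phi_k-\Phi_{k+1}+R'_k.\tag{4.6}$$

We also have

$$G-\Phi\ge G-\Psi=\tfrac16\|\xi-3ec\|^2+2e^2\|\xi\|^2\ge0.\tag{4.7}$$

*Step 4: a decreasing sequence.* Let $T_k=\frac12\alpha_kS_k\sigma_k$. Since $\alpha_kS_k\ge(1-\ell/2)^2k$, any fixed multiple of $\varepsilon_k$ is at most $T_k$ for all large $k$. For these $k$, (4.3) and (4.4) imply

$$\|z^k\|^2-\|z^{k+1}\|^2\ge G_k+R_k+2T_k,\qquad J_k\ge-T_k-T_{k+1}.$$

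Define $V_k=\|z^k\|^2-\Phi_k-T_k$. By (4.6) and (4.7),

$$V_k-V_{k+1}\ge R_k+R'_k,\qquad V_k\ge\|z^{k+1}\|^2+T_k.\tag{4.8}$$

Hence $V_k$ converges and $R_k,R'_k\to0$. The sequences $z^k$, $w^k$ and $T_k$ are bounded, and therefore $\sigma_k\to0$.

*Step 5: the limit.* From $R_k\to0$ we get $\omega\to0$, $ed\to0$ and $d-2ev\to0$. Then

$$2e^2v=ed-e(d-2ev)\to0.$$

As $v\ne0$, it follows that $e\to0$ and $d\to0$.

Next, $R'_k\to0$ gives $c+\frac23\xi\to0$, while (2.5) gives

$$c^T\xi=e\|g\|^2-d^Tq\to0.$$

Thus $\xi\to0$ and $c\to0$. Together with $\omega\to0$ and $\sigma\to0$, this proves $w^k\to0$.

In particular $\Phi_k\to0$. By (4.8) we have $V_k+\Phi_k\le\|z^k\|^2\le V_{k-1}$ for large $k$, so $\|z^k\|$ converges. Lemma 3.4 now applies. □

### 4.2 Quadratic Programs with Any Relaxation Factor

Inequality (3.8) says that the steps do not exceed $\gamma$ on a weighted average, up to a vanishing error. This is enough when the predictor is affine.

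**Theorem 4.2.** *Let $\theta$ be a convex quadratic function, let $\mathcal X=\Re^n$, and let the constraints be equalities with $v\ne0$. If $\gamma\in[1,2)$ and $\varrho>\varrho_\gamma$, then the predictors $\tilde x^k$ of L-PPA converge R-linearly to a solution of* (1.3) *from every starting point.*

*Proof.* Let $P\succeq0$ be the Hessian of $\theta$. The map $u^k\mapsto g^k$ is affine. Its linear part $N$ sends $u=(x,\lambda)$ to $(p,q)$, where

$$\tilde x=(I+P)^{-1}(x+A^T\lambda),\qquad q=A\tilde x,\qquad p=x-\tilde x+A^Tq=P\tilde x-A^T(\lambda-q).\tag{4.9}$$

Here $A^Tv=0$. Hence $N\bar v=0$, and the affine map sends $u^*$ to $\bar v$. Consequently

$$w^k=Nz^k(u^*),\qquad w^{k+1}=(I-\alpha_kN)w^k.\tag{4.10}$$

By (4.9),

$$u^TNu=\tilde x^TP\tilde x+\|p\|^2+\|q\|^2-q^TAp\ge0.$$

Thus $\ker N=\ker N^T$, and $N$ is invertible on its range, which contains $w^0$.

Let $\mu\ne0$ be an eigenvalue of $N$, and put $\tau=1/\mu-1$. For a corresponding complex eigenvector, (4.9) gives $\tilde x\ne0$ and

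$$\tilde x=\tau P\tilde x+(1-\tau^2)A^TA\tilde x.$$

Normalize $\|\tilde x\|=1$. With $a=\|A\tilde x\|^2\le\ell^2$ and $\beta=\langle P\tilde x,\tilde x\rangle\ge0$, we get

$$a\tau^2-\beta\tau+1-a=0.$$

If $\tau$ is not real, then $\operatorname{Re}\tau=\beta/(2a)\ge0$. If $\tau<0$, then $a\tau^2\le a-1$, so

$$\tau^2\le1-\varrho<1-\varrho_\gamma=(1-\gamma/2)^2.$$

In all cases $\operatorname{Re}(1/\mu)>\gamma/2$.

We can therefore surround the nonzero eigenvalues by small circles on which $2\operatorname{Re}\mu-\gamma|\mu|^2\ge c_0>0$. On these circles, (3.8) gives

$$\prod_{k<t}|1-\alpha_k\mu|^2\le\exp\Big(|\mu|^2\sum_{k<t}\alpha_k^2-2S_t\operatorname{Re}\mu\Big)=O\big(\exp(-c_0S_t)\big).$$

Cauchy's integral formula for $\prod_{k<t}(I-\alpha_kN)$ on the range of $N$ shows that $w^t\to0$ R-linearly. Hence $z^t$ converges R-linearly, and by (3.4) so does $\tilde x^t$. Lemma 3.4 identifies the limit. □

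## 5 A Capped Step and Its Convergence Rate in an Ergodic Sense

By (3.5), the appropriate step is (2.5) evaluated at $w^k$ instead of $g^k$. The block $y^k$ of $w^k$ is unknown, but $p^k$ is available. Minimizing (2.5) over the unknown block gives

$$\underline\alpha_k=1-\frac{\|Ap^k\|}{2\|p^k\|}\qquad(\underline\alpha_k=1\text{ if }p^k=0).$$

We fix $\bar\gamma\in[\gamma,2)$ and replace (2.3) by

$$\alpha_k=\min\{\gamma\alpha_k^*,\ \bar\gamma\underline\alpha_k\}.\tag{5.1}$$

In the original scaling, the denominator in $\underline\alpha_k$ is $2\sqrt{rs}\,\|p^k\|$. The cap costs one multiplication by $A$ and does not require knowing whether (1.1) is feasible.

**Theorem 5.1.** *Let $\varrho>\frac14$ and $1\le\gamma\le\bar\gamma<2$. For either type of constraints and every starting point, the method* (2.1), (2.2), (5.1) *satisfies $g^k\to\bar v$, and $\tilde x^k$ converges to a solution of* (1.3). *For $t\ge1$,*

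$$L_v(\bar x_t,\lambda)-L_v(x,\bar\lambda_t)\le\frac{\|u^0-M^{-1}\bar v-u\|^2}{\gamma(2-\ell)\,t},\quad\forall\,u\in\Omega.\tag{5.2}$$

*Moreover, the three quantities*

$$\Big\|\frac{u^0-u^t}{S_t}-\bar v\Big\|,\qquad\operatorname{dist}(A\bar x_t-b-v,\mathcal K),\qquad|\theta(\bar x_t)-\theta^*|$$

*are $O(1/t)$.*

*Proof.* Since $2\|y^k\|\|p^k\|\le\|w^k\|^2$, we have

$$\|w^k\|^2-(y^k)^TAp^k\ge\underline\alpha_k\|w^k\|^2.$$

Hence (3.5) and (5.1) give

$$\|z^k\|^2-\|z^{k+1}\|^2\ge2\alpha_k\Gamma_k+\Big(\frac2{\bar\gamma}-1\Big)\alpha_k^2\|w^k\|^2,\tag{5.3}$$

and $\alpha_k\ge\gamma(1-\ell/2)$. Taking $u\in\Omega^*$ verifies the hypotheses of Lemma 3.4. Summing (5.3) and using convexity gives (5.2).

For $u=u^*$, (5.3) implies

$$\|u^0-u^t-S_t\bar v\|=\|z^0-z^t\|\le2\|z^0\|.$$

This bounds the first quantity, and (3.10) then bounds the second. The upper bound on $\theta(\bar x_t)-\theta^*$ follows from (5.2) with $u=(x^*,0)$. For the lower bound, $L_v(\bar x_t,\lambda^*)\ge\theta^*$ and (3.10) give

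$$\theta(\bar x_t)-\theta^*\ge(\lambda^*)^T\Big(\frac{\lambda^0-\lambda^t}{S_t}-v\Big)\ge-O(1/t).\qquad\square$$

**Remark 5.2.** If $\ell<2(2-\gamma)/(2+\gamma)$, then (2.5) shows that the cap is never active for $\bar\gamma$ close to $2$. In this range Theorem 5.1 applies to L-PPA itself. For $1<\gamma<2$, we have not determined whether $\varrho>\varrho_\gamma$ suffices without the cap outside the class of Theorem 4.2.

## 6 Counterexamples

Throughout this section the method is L-PPA without the cap, with $\gamma\in[1,2)$ and $\frac14<\varrho<\varrho_\gamma$. Equivalently,

$$\ell<2,\qquad\gamma(4-\gamma)\ell^2>4.\tag{6.1}$$

In particular, $\ell>1$.

### 6.1 Inconsistent Linear Equations

**Theorem 6.1.** *Let $\theta=0$ and $\mathcal X=\Re^n$, and let $Ax=b$ be any inconsistent system. Under* (6.1), *the sequence $\{\tilde x^k\}$ fails to converge for Lebesgue almost every $u^0$.*

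*Proof.* We use (4.9) and (4.10) with $P=0$. Choose $\tilde x\ne0$ with $A^TA\tilde x=\ell^2\tilde x$, and set

$$\tau=-\sqrt{1-\varrho},\qquad q=A\tilde x,\qquad p=-\tau A^Tq.$$

By (4.9), $N$ maps $(1+\tau)(p,q)$ to $(p,q)$. Thus $\mu=1/(1+\tau)$ is an eigenvalue, and (6.1) gives $\gamma\mu>2$. For a real left eigenvector $f$,

$$f^Tw^{k+1}=(1-\alpha_k\mu)f^Tw^k.\tag{6.2}$$

Since $\|g^k\|\ge\|v\|>0$, each $\alpha_k$ is a real analytic function of $u^0$. It equals $\gamma$ at $u^0=u^*$, so $1-\alpha_k\mu$ vanishes only on a null set. Also, $f^Tw^0=\mu f^Tz^0$ vanishes only on a hyperplane. For almost every $u^0$ we therefore have $f^Tw^k\ne0$ for all $k$.

Suppose that $\tilde x^k$ converges for such a $u^0$. Then $q^k=A\tilde x^k-b$ converges. Its weighted averages tend to $v$ by (3.7), so $y^k\to0$. By (4.9) and (2.4),

$$p^{k+1}-p^k=A^T(\alpha_ky^k+y^{k+1}-y^k)\to0,$$

$$\alpha_kp^k=\tilde x^k-\tilde x^{k+1}+p^k-p^{k+1}+A^T(y^{k+1}-y^k)\to0.$$

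Hence $w^k\to0$ and $\alpha_k\to\gamma$. Since $|1-\gamma\mu|>1$, this contradicts (6.2). □

### 6.2 A Wrong Ergodic Limit

In the remaining examples we take equality constraints with

$$A=\begin{pmatrix}\ell&0\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\\delta\end{pmatrix},\qquad\delta>0.$$

After a rotation of $\Re^2$, these are two conflicting measurements of $x_1$. In both examples $v=(0,-\delta)$ and $0\in\Omega^*$. Furthermore,

$$q=(\ell\tilde x_1,-\delta),\qquad p=\big(x_1+(\ell^2-1)\tilde x_1,\ x_2-\tilde x_2\big).\tag{6.3}$$

**Theorem 6.2.** *Assume* (6.1), *and let $\mathcal X=\{x\mid x_2\ge|x_1|\}$. There are $\beta,a_0>0$ with the following property. For $\theta(x)=\frac\beta4\|x\|^2$ and every $\delta>0$, the unique solution of* (1.3) *is $0$, but $\bar x_t\to(0,a_0\delta)$ from a suitable starting point.*

*Proof.* For $\alpha<\gamma$, put

$$\tau=1-\frac\alpha2,\qquad\nu=\frac{\ell^2-1}\tau,\qquad\beta=\frac{\ell^2(1-\tau^2)-1}\tau.$$

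Take $\alpha$ so close to $\gamma$ that $\beta>0$ and that the equation

$$1-\frac\alpha\gamma=\frac{\ell^2\nu a_0^2}{(\nu^2+\ell^2)a_0^2+1}\tag{6.4}$$

has a solution $a_0>0$. Let $a=a_0\delta$, and consider the iterates with

$$x=\Big(\pm\frac\alpha2\nu a,\ a\Big),\qquad\lambda_1=\pm\frac\alpha2\ell a.$$

Their primal predictor is $\tilde x=(\pm a,a)$. Indeed,

$$x+A^T\lambda-\tilde x=(\pm\beta a,0)=\nabla\theta(\tilde x)+\frac{\beta a}2(\pm1,-1),$$

and $(\pm1,-1)$ is an outer normal to $\mathcal X$ at $\tilde x$.

By (6.3), $p=(\pm\nu a,0)$. By (2.5) and (6.4), the step equals $\alpha$. One iteration therefore reverses the signs of $x_1$ and $\lambda_1$ and keeps $x_2=a$. Hence $\bar x_t\to(0,a)$. □

Thus averaging does not remove the failure, and a term of order $\|v\|^2$ is needed in (3.9).

### 6.3 Unbounded Primal Iterates

**Theorem 6.3.** *Assume* (6.1), *and let $\theta=0$, $\delta>0$ and $\beta\in(0,1]$. There are a closed convex set $\mathcal X\subset\Re^2$ and a nonempty open set of starting points for which*

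$$\min\{\|x^t\|,\|\tilde x^t\|,\|\bar x_t\|\}\ge c_0\,t^{1/(2+\beta)}$$

*for some $c_0>0$ and all large $t$.*

*Proof.* Multiplying $\mathcal X$, $b$ and $u^0$ by a positive number multiplies the whole trajectory by that number. It therefore suffices to treat one value of $\delta$. For a small $\eta>0$, take

$$\delta=\eta^{-1/2},\qquad\phi(h)=1-\eta(1+h)^{-\beta},\qquad\mathcal X=\{x\mid x_2\ge0,\ |x_1|\le\phi(x_2)\}.$$

Define

$$X_k=(-1)^kx_1^k,\qquad Y_k=(-1)^k\ell\lambda_1^k,\qquad h_k=x_2^k,\qquad X_*=\frac{\gamma(\ell^2-1)}{2-\gamma},\qquad Y_*=\frac{\gamma\ell^2}2.$$

By (6.1),

$$4\zeta:=X_*+Y_*-1=\frac{\gamma(4-\gamma)\ell^2-4}{2(2-\gamma)}>0.$$

Start with $|X_0-X_*|<\eta$, $|Y_0-Y_*|<\eta$ and $h_0>0$. We show by induction that, for small $\eta$,

$$|X_k-X_*|\le\zeta,\qquad|Y_k-Y_*|\le\zeta,\qquad h_k>0,\qquad\forall\,k\ge0.\tag{6.5}$$

Assume (6.5) for $k\le t$. All implied constants below are independent of $t$ and $\eta$.

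*The recursion.* The predictor $\tilde x^k$ is the projection of $((-1)^k(X_k+Y_k),h_k)$ onto $\mathcal X$, and $X_k+Y_k\ge1+2\zeta$. Hence $\tilde x^k=((-1)^k\phi_k,\ h_k+\epsilon_k)$, where

$$\phi_k=\phi(h_k+\epsilon_k),\qquad\epsilon_k=(X_k+Y_k-\phi_k)\,\phi'(h_k+\epsilon_k)>0.$$

Put $P_k=X_k+(\ell^2-1)\phi_k$. By (6.3),

$$X_{k+1}=-X_k+\alpha_kP_k,\qquad Y_{k+1}=-Y_k+\alpha_k\ell^2\phi_k,\qquad h_{k+1}=h_k+\alpha_k\epsilon_k,\tag{6.6}$$

$$\alpha_k=\gamma-\frac{\gamma\eta\ell^2\phi_kP_k}{1+\eta(P_k^2+\epsilon_k^2+\ell^2\phi_k^2)}.\tag{6.7}$$

*The second coordinate.* We have $\epsilon_k=O(\eta)$, so $h_k+\epsilon_k$ and $h_{k+1}$ lie in $[h_k,h_k+1]$. On this interval $\phi'$ varies by a factor of at most $4$. Consequently

$$\frac\zeta2\phi'(h_k)\le\epsilon_k\le(1+6\zeta)\phi'(h_k),\tag{6.8}$$

and

$$\epsilon_k^2+|\phi_k-\phi(h_k)|=O\big(\phi(h_{k+1})-\phi(h_k)\big).$$

The total increase of $\phi$ is at most $\eta$. Thus the numbers

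$$\Delta_k=|\phi_{k+1}-\phi_k|+|\epsilon_{k+1}^2-\epsilon_k^2|$$

satisfy $\sum_{k<t}\Delta_k=O(\eta)$.

*The first coordinate.* Regard (6.7) as a function of $(X_k,\phi_k,\epsilon_k^2)$ on a bounded box. Both $\alpha_k-\gamma$ and its first derivatives are $O(\eta)$ there. By (6.6),

$$|X_{k+1}-X_*|\le(\gamma-1)|X_k-X_*|+O(\eta),\qquad k\le t,$$

$$|X_{k+2}-X_{k+1}|\le\big(\gamma-1+O(\eta)\big)|X_{k+1}-X_k|+O(\Delta_k),\qquad k<t.$$

Since $\gamma-1<1$, we obtain

$$|X_{t+1}-X_*|=O(\eta),\qquad\sum_{k\le t}|X_{k+1}-X_k|=O(\eta).$$

*The multiplier.* It follows that the numbers $Z_k=\frac12\alpha_k\ell^2\phi_k$ satisfy

$$|Z_k-Y_*|=O(\eta),\qquad\sum_{k<t}|Z_{k+1}-Z_k|=O(\eta).$$

By (6.6), $|Y_{k+1}-Z_k|=|Y_k-Z_k|$. Therefore

$$|Y_{t+1}-Z_t|\le|Y_0-Z_0|+\sum_{k<t}|Z_{k+1}-Z_k|=O(\eta).$$

For small $\eta$ this proves (6.5) at $k=t+1$ and completes the induction.

Now fix such an $\eta$. By (6.6) and (6.8), there is $c_1>0$ with

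$$h_{k+1}-h_k\ge c_1(1+h_k)^{-1-\beta}.$$

Hence $(1+h_t)^{2+\beta}\ge c_1t$. The assertion follows, because $\tilde x_2^k\ge h_k$ and the weights $\alpha_k$ lie between two positive constants. □

**Remark 6.4.** Since $\beta$ can be arbitrarily small, the rate $O(t^{-1/2})$ in (3.7) cannot be improved to any faster power. The trajectory starting at $u^0=0$ has $x^k=0$ for all $k$. Thus two trajectories move arbitrarily far apart, and the iteration map of this example is not nonexpansive in any norm.

**Remark 6.5.** Theorem 6.3 carries over to the constraints $Ax\ge b$. Take $\theta(x)=K\ell x_1$, add $K$ to $\lambda_1^0$, and let $\lambda_2^0>0$. For large $K$, (6.5) shows that the projection onto $\Lambda$ is never active, so the primal trajectory is unchanged. The point $x=0$, $\lambda=(K,0)$ is a saddle point of $L_v$. Hence the condition $\varrho\ge\frac34$ in Theorem 4.1 is necessary for each type of constraints.
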